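\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,framed}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}_{\cH}^{\mathrm{AG}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\er}{\mathrm{er}}
\newcommand{\miss}{\mathrm{miss}}
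\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\opt}{h^\star}
\newcommand{\dds}{d_{DS}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}

\title{Sample Complexity of Agnostic Multiclass Classification:\\ The Last Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample complexity of agnostic binary classification has been known up to a constant factor for three decades. Its multiclass counterpart has been known only up to polylogarithmic factors. Cohen et al.\ (2025) discovered that it depends on both the Natarajan dimension $d_N$ and the DS dimension $\dds$. Pabbaraju (2026) made the dependence on $\dds$ nearly linear, and Li et al.\ (2026) gave a bound that improves with the error $L^\star$ of the best hypothesis. We remove all logarithmic factors from these results. For every nontrivial class, over any label space, the agnostic sample complexity is
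\[
\Theta\left(\frac{\dds}{\eps}+\frac{d_N+\log(1/\delta)}{\eps^2}\right).
\]
More generally, our learner attains the optimal excess risk
$O\big(\sqrt{L^\star(d_N+\log(1/\delta))/n}+(\dds+\log(1/\delta))/n\big)$
from $n$ examples, without knowing $L^\star$.

The proof reduces the label space at every scale of accuracy, using multiplicative weights with a large step size. It then applies a chaining argument to covers that approximate a hypothesis only where it is correct.
\end{abstract}

\section{Introduction}
A classifier that names a species, an author or the next word of a sentence chooses among very many labels. A theory of such tasks should say how much data they need without referring to the number of labels. This is harder than in the binary case, because empirical risk minimization can fail on learnable multiclass problems \cite{DSBS15,DS14}.

For two labels the answer is exact. A class of VC dimension $d$ can be learned to excess risk $\eps$ with confidence $1-\delta$ from $\Theta((d+\log(1/\delta))/\eps^2)$ examples \cite{Tal94}. The dependence on the error $L^\star$ of the best hypothesis is also settled: Mathiasen, Qian and Zhivotovskiy \cite{MQZ26} recently matched the lower bound of Devroye and Lugosi \cite{DL95}. This paper concerns the following question.
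\begin{center}
\emph{Do combinatorial dimensions determine the agnostic multiclass sample complexity\\ up to a universal constant?}
\end{center}

Natarajan \cite{Nat89} introduced the first relevant dimension, $d_N$. For a finite label space $\Y$ and fixed confidence, the sample complexity lies between $d_N/\eps^2$ and $d_N\log|\Y|/\eps^2$, up to constants \cite{BCHL95,DSBS15}. Daniely and Shalev-Shwartz \cite{DS14} introduced the larger dimension $\dds$. Brukhim et al.\ \cite{BCDMY22} proved that its finiteness is equivalent to learnability, and that it can be infinite when $d_N=1$.

Cohen, Erez, Hanneke, Koren, Mansour, Moran and Zhang \cite{CEH25} showed that both dimensions matter. They proved the upper bound
\begin{equation}\label{eq:old}
O\left(\frac{d_N\log^3(d_N/\eps)+\log(1/\delta)}{\eps^2}+\frac{d\log^2(d/\eps)}{\eps}\right),
\end{equation}
where $d$ is the realizable sample complexity at constant error, together with a lower bound of the same form without the factors $\log^3(d_N/\eps)$ and $\log^2(d/\eps)$. At the time, $d$ was only known to be $\widetilde O(\dds^{1.5})$. Building on the algebraic method of Hanneke, Meng, Moran and Shaeiri \cite{HMMS26}, Pabbaraju \cite{Pab26} proved that $d=\Theta(\dds)$. Li, Han, Jiang and Gao \cite{LHJG26} then obtained excess risk $\widetilde O(\sqrt{L^\star d_N/n}+\dds/n)$ for finite label spaces, where $d_N$ carries a factor $\log^3n$ and $\dds$ a factor $\log^2n$. To our knowledge these are the best bounds available. They leave open whether either term needs a logarithm.

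\paragraph{Main Result.}
We show that neither does.

\begin{theorem}[Main]\label{thm:informal}
Let $\cH\subseteq\Y^\X$ contain at least two classifiers and have finite DS dimension. For $\eps,\delta\in(0,1/16]$, its agnostic sample complexity is
\[
\M(\eps,\delta)=\Theta\left(\frac{d_N+\log(1/\delta)}{\eps^2}+\frac{\dds}{\eps}\right).
\]
Moreover, there is a learner which, given $\delta$ and $n$ examples, has with probability at least $1-\delta$ error at most
\[
L^\star+O\left(\sqrt{\frac{L^\star(d_N+\log(1/\delta))}{n}}+\frac{\dds+\log(1/\delta)}{n}\right).
\]
All hidden constants are universal. Theorem~\ref{thm:main} gives the formal statement, with a matching lower bound for every upper bound on $L^\star$.
\end{theorem}

The theorem also sharpens the classical bound for finitely many labels. In that case $\dds=O(d_N\log|\Y|)$, so the factor $\log|\Y|$ moves from the $1/\eps^2$ term to the $1/\eps$ term. Once $\eps\le1/\log|\Y|$, the sample complexity is $\Theta((d_N+\log(1/\delta))/\eps^2)$, as it is for two labels.

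The result is information-theoretic. The learner is randomized and improper, it is not computationally efficient, and its constants are large.

\subsection{Technical Overview}
Fix a nearly optimal $\opt\in\cH$. Following \cite{CEH25}, we judge a classifier $f$, or a list-valued function $\mu$, only on the examples that $\opt$ gets right:
\begin{equation}\label{eq:miss}
\miss(f):=P\big(\opt(X)=Y\ne f(X)\big),\qquad
\miss(\mu):=P\big(\opt(X)=Y\notin\mu(X)\big).
\end{equation}
The learner of \cite{CEH25} builds a finite cover, extracts one list from it, and learns inside that list by sample compression. It loses logarithms both in the size of the cover and in the final compression bound. We keep the idea of reducing the label space, but carry it out at each of the accuracies $L/2,L/4,\dots,2^{-J}L$, where $L$ is a rough estimate of $L^\star$. In this overview the confidence is constant.

\paragraph{Algorithm overview.}
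The learner solves four subproblems on independent samples.

\begin{framed}
\noindent\textbf{Subproblem 1: A reference classifier.}
Find $f_0$ and a number $L=O(L^\star+\dds/n)$ such that $f_0$ has error at most $L$.

\medskip\noindent\textbf{Subproblem 2: Lists at every scale.}
From $O(\dds2^J/L)$ examples, find lists $\mu_1,\dots,\mu_J$ with $\miss(\mu_j)\le2^{-j}L$. The list $\mu_j$ must have size $e^{O(j)}$, and must equal $\{f_0(x)\}$ outside a region of probability $e^{O(j)}L$.

\medskip\noindent\textbf{Subproblem 3: Covers at every scale.}
From $O(d_N4^J/L)$ examples, find sets $\F_1,\dots,\F_J$ of classifiers with $\log|\F_j|=O(d_Nj^3)$ such that some $g_j\in\F_j$ has $\miss(g_j)\le2^{1-j}L$.

\medskip\noindent\textbf{Subproblem 4: Selection.}
Choose a classifier from these sets with excess risk $O(2^{-J}L+\sqrt{Ld_N/n})$.
\end{framed}

\paragraph{Combining the four stages.}
We take the largest $J$ that the sample allows. Then $2^{-J}L=O(\dds/n+\sqrt{Ld_N/n})$, which is the rate we want. The size bounds for $\mu_j$ and $\F_j$ involve none of $n$, $L$ and $\dds$, so no logarithm of these quantities appears.

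\paragraph{Learning the lists.}
For a finite family $\F$, the multiplicative-weights procedure of \cite{CEH25} misses mass $O(\log|\F|/T)$ after $T$ rounds. Any excess of $\log|\F|$ over $\dds$ is therefore paid for in examples. We use a step size $\eta\gg1$ and list every label whose weight passes a threshold. The missed mass drops to $O(\log|\F|/(\eta T))$, while the list grows by a factor $e^\eta$. At scale $j$ we only need to halve the mass missed at scale $j-1$, and for this a family with $\log|\F|=O(j\dds)$ is enough. Taking $\eta=\Theta(j)$ moves the factor $j$ from the sample size into the logarithm of the list size, where it is harmless.

\paragraph{Learning a classifier from the covers.}
Chaining \cite{Dud67} requires the losses of $g_j$ and $g_{j-1}$ to be close. A bound on $\miss$ does not give this, since it says nothing about the examples on which $\opt$ errs. However, on those examples the loss of $g_j$ can differ from that of $\opt$ only by being smaller. So either $g_j$ is close to $\opt$ in loss, or it is better than $\opt$. We stop the chain at the first $g_j$ that is at least as good as $\opt$. All links before the last are short. If the last link is long, the advantage of $g_j$ over $\opt$ pays for it.

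\subsection{Connections to other recent results}
The one-sided criterion \eqref{eq:miss} and the use of multiplicative weights to meet it are due to \cite{CEH25}; lists entered multiclass PAC theory in \cite{BCDMY22}. Our update only promotes weights, and only after a miss, like the promotion step of Winnow \cite{Lit88}. The DS dimension enters our upper bound only through Pabbaraju's density theorem \cite{Pab26}. To construct the reference classifier, we extend to many labels Long's binary leave-one-out bound $O(r+d)$ for samples with $r$ errors \cite{Lon99}. We convert it to a high-probability bound by the method of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ23}.

Our covers come from boosting, in the manner of \cite{DMY16,AHHM22}. They are multiclass, data-dependent relatives of the $\eps$-disambiguations of Alon, Hanneke, Moran and Waknine \cite{AHMW26}. Zou \cite{Zou26} chained such disambiguations to obtain the optimal worst-case bound $O((d+\log(1/\delta))/\eps^2)$ for binary partial classes. That work also confronts one-sided approximation, and resolves it by passing to real-valued vectors, with a stopping rule in each coordinate, to bound a Rademacher complexity. We instead stop the whole chain and minimize a penalized empirical risk over chains. Generalization bounds with chained penalties appear in \cite{AB07}.

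For $|\Y|=2$, Theorem~\ref{thm:informal} gives a different proof of the rate in \cite{MQZ26}. The learners of \cite{MQZ26} and \cite{LHJG26} have the advantage of not taking $\delta$ as input.

\subsection{Organization}
Section~\ref{sec:prelim} gives the definitions and the two combinatorial results that we import. Section~\ref{sec:main} states the formal theorem. Sections~\ref{sec:ref}--\ref{sec:chain} solve the four subproblems, and Section~\ref{sec:final} assembles the learner. Appendix~\ref{app:hamming} bounds the DS dimension of Hamming neighborhoods, Appendix~\ref{app:lb} proves the lower bound, and Appendix~\ref{app:tech} records two elementary inequalities.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\Z=\X\times\Y$, and $\log$ is the natural logarithm. The projection of $\cH\subseteq\Y^\X$ to $\bx\in\X^t$ is $\cH|_{\bx}\subseteq\Y^t$. For a sequence $S$, the subsequence indexed by $I$ is $S_I$, and $S_{-i}$ is $S$ without its $i$th entry. A \emph{list} (or menu) of size at most $p$ is a map $\mu$ from $\X$ to subsets of $\Y$ with at most $p$ elements. As is customary, we assume that the functions we construct are measurable. This is automatic when $\X$ and $\Y$ are countable.

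\subsection{Multiclass PAC learning}
Let $P$ be a distribution on $\Z$, with marginal $P_\X$ on $\X$. The error of a classifier $f\in\Y^\X$ is $\er(f):=P(f(X)\ne Y)$, and $\er_S(f)$ is its fraction of mistakes on a sample $S$. We put $L^\star:=\inf_{h\in\cH}\er(h)$. A learner is a possibly randomized map from samples to classifiers.

\begin{definition}[Agnostic sample complexity]
For $\rho\in[0,1]$, let $\M(\eps,\delta;\rho)$ be the least $n_0$ for which some learner has the following property. For all $n\ge n_0$ and all $P$ with $L^\star\le\rho$, its output $\hat h$ on $S\sim P^n$ satisfies $\er(\hat h)\le L^\star+\eps$ with probability at least $1-\delta$. The \textbf{agnostic sample complexity} is $\M(\eps,\delta):=\M(\eps,\delta;1)$.
\end{definition}

\subsection{Dimensions of hypothesis classes}
\begin{definition}[Natarajan dimension, \cite{Nat89}]
The \textbf{Natarajan dimension} $d_N$ is the largest $t$ such that, for some $\bx\in\X^t$, the set $\cH|_{\bx}$ contains a product of $t$ two-element sets.
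\end{definition}

\begin{definition}[DS dimension, \cite{DS14,BCDMY22}]
A finite nonempty $W\subseteq\Y^t$ is a \textbf{pseudo-cube} if for all $w\in W$ and $i\in[t]$ some $w'\in W$ differs from $w$ exactly in coordinate $i$. The \textbf{DS dimension} $\dds$ is the largest $t$ such that $\cH|_{\bx}$ contains a pseudo-cube for some $\bx\in\X^t$.
\end{definition}

We have $d_N\le\dds$, and $d_N\ge1$ whenever $|\cH|\ge2$. A set $V\subseteq\Y^t$ is regarded as a class on the domain $[t]$. Projections do not increase either dimension.

\subsection{One-inclusion predictors}
Call $V\subseteq\Y^t$ \emph{$M$-orientable} if there are maps $\sigma_1,\dots,\sigma_t:\Y^{t-1}\to\Y$ such that every $v\in V$ has at most $M$ coordinates $i$ with $\sigma_i(v_{-i})\ne v_i$. Equivalently, the one-inclusion graph \cite{HLW94,DS14} of $V$ has an orientation with out-degrees at most $M$.

\begin{theorem}[Known orientation bounds]\label{thm:orient}\leavevmode
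\begin{enumerate}[label=(\alph*),nosep]
\item \cite[Theorem 1]{Pab26} Every $V\subseteq\Y^t$ of DS dimension at most $d$ is $d$-orientable.
\item \cite[Lemma 17]{BCDMY22} For $p\ge2$, every $V\subseteq[p]^t$ of Natarajan dimension at most $d$ is $(20d\log_2p)$-orientable.
\end{enumerate}
\end{theorem}

Part (a) is stated in \cite{Pab26} as a density bound: for every finite $W\subseteq V$ there are at least $(t-d)|W|$ distinct pairs $(i,w_{-i})$ with $i\in[t]$ and $w\in W$. The form above follows from Hall's theorem, which assigns to each $v\in V$ at least $t-d$ of its pairs, with no pair assigned twice. Hall's theorem applies to infinite $V$ because each $v$ has only $t$ pairs.

We need predictors that ignore the order of their training sequence.

\begin{lemma}\label{lem:loo}
Let $\cS$ be a set of finite sequences of examples that is closed under reordering. Suppose that for every $t$ and $\bx\in\X^t$, the labelings of $\bx$ that give a member of $\cS$ form an $M$-orientable set. Then there are finitely supported distributions $q_{\bs}(\cdot\mid x)$ on $\Y$, defined for all finite sequences $\bs$ and all $x\in\X$ and independent of the order of $\bs$, such that
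\[
\sum_{i=1}^t\big(1-q_{\bs_{-i}}(y_i\mid x_i)\big)\le M
\qquad\text{for all }\bs=((x_i,y_i))_{i\in[t]}\in\cS.
\]
\end{lemma}
\begin{proof}
Fix maps $\sigma_i^{\bx}$ witnessing orientability for each $\bx$. Given $\bs$ and $x$, append $x$ to $\bs$ as an unlabeled entry and shuffle all entries uniformly. If the resulting instance sequence is $\bx$ and the unlabeled entry is in position $i$, apply $\sigma_i^{\bx}$ to the other labels. Let $q_{\bs}(\cdot\mid x)$ be the law of the result. The displayed sum is then the expected number of coordinates predicted wrongly in a uniform shuffle of $\bs$. Every shuffle lies in $\cS$, so this number never exceeds $M$.
\end{proof}

For such predictors $q_1,\dots,q_a$, let $\Maj(q_1,\dots,q_a)(x)$ be the label $y$ with $\frac1a\sum_iq_i(y\mid x)>\frac12$ if there is one, and a fixed default label otherwise. Thus
\begin{equation}\label{eq:maj}
\Maj(q_1,\dots,q_a)(x)\ne y\quad\Longrightarrow\quad\frac1a\sum_{i=1}^a\big(1-q_i(y\mid x)\big)\ge\frac12.
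\end{equation}

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for every $\cH\subseteq\Y^\X$ with $1\le d_N\le\dds<\infty$. For every $\delta\in(0,1)$ there is a learner whose output $\hat h$ on $S\sim P^n$, for any $P$ and $n$, satisfies with probability at least $1-\delta$
\begin{equation}\label{eq:main}
\er(\hat h)\le L^\star+C\left(\sqrt{\frac{L^\star(d_N+\log(1/\delta))}{n}}+\frac{\dds+\log(1/\delta)}{n}\right).
\end{equation}
Furthermore, let $\eps,\delta\in(0,1/16]$ and $\rho\in[0,1]$, and suppose that $\dds\ge2$ or $\rho=1$. Then, with universal constants,
\begin{equation}\label{eq:sc}
\M(\eps,\delta;\rho)=\Theta\left(\frac{\rho\,(d_N+\log(1/\delta))}{\eps^2}+\frac{\dds+\log(1/\delta)}{\eps}\right).
\end{equation}
\end{theorem}

Taking $\rho=1$ gives Theorem~\ref{thm:informal}. The new content is the upper bound. The lower bound uses standard constructions and is proved in Appendix~\ref{app:lb}.

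Throughout this section we fix $P$ and $\opt\in\cH$, and define $\miss$ by \eqref{eq:miss}. No algorithm has access to $\opt$. The parameter $u$ is a positive integer, eventually of order $\log(1/\delta)$. We repeatedly use Lemma~\ref{lem:conc}: if $\Sigma$ is a sum of $[0,1]$-valued variables and $\bar\Sigma$ is the sum of their conditional means, then each of
\begin{equation}\label{eq:conc}
\Sigma\le2\bar\Sigma+v,\qquad\qquad\bar\Sigma\le2\Sigma+2v
\end{equation}
fails with probability at most $e^{-v}$.

\subsection{Constructing a reference classifier}\label{sec:ref}
We start with a learner that tolerates $r$ wrong labels at a cost of $O(r)$ in the dimension. It rests on the next lemma, which is proved in Appendix~\ref{app:hamming}.

\begin{lemma}\label{lem:hamming}
Let $V\subseteq\Y^t$ have DS dimension at most $d$, and let $r\ge0$ be an integer. The set $V^{(r)}$ of vectors in $\Y^t$ within Hamming distance $r$ of $V$ has DS dimension at most $9d+45r$.
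\end{lemma}

Let $\cS_r$ be the set of sequences on which some $h\in\cH$ makes at most $r$ mistakes. By Lemma~\ref{lem:hamming} and Theorem~\ref{thm:orient}(a), Lemma~\ref{lem:loo} applies to $\cS_r$ with $M_r:=9\dds+45r$. Call the resulting predictor $q^r$. For $S\in\Z^{2m}$ and $I\subseteq[2m]$, define
\[
\mathsf R_r(S,I):=\Maj\big(q^r_{S_{I\cap[t-1]}}:\ m<t\le2m\big).
\]
The following analysis is that of \cite{ACSZ23}, applied to a marked subsample.

\begin{lemma}\label{lem:robust}
Let $(X_t,Y_t,\xi_t)_{t\in[2m]}$ be independent copies of a triple $(X,Y,\xi)$ with $\xi\in\{0,1\}$. Let $S=((X_t,Y_t))_{t\in[2m]}$, $I=\{t:\xi_t=1\}$ and $f=\mathsf R_r(S,I)$. For $v>0$, with probability at least $1-2e^{-v}$,
\[
S_I\in\cS_r\quad\Longrightarrow\quad
\PP_{(X,Y,\xi)}\big(\xi=1,\ f(X)\ne Y\big)\le\frac{8(M_r+v)}{m}.
\]
\end{lemma}
\begin{proof}
Sums below range over $m<t\le2m$. Put $q_t=q^r_{S_{I\cap[t-1]}}$ and $\ell_t=\xi_t(1-q_t(Y_t\mid X_t))$. Let $\G_t$ be generated by the multiset of the first $t$ triples and by the triples $t+1,\dots,2m$. Then $\G_{2m}\subseteq\dots\subseteq\G_m$. The variable $\ell_t$ is $\G_{t-1}$-measurable, and the event $\mathcal E=\{S_I\in\cS_r\}$ belongs to $\G_{2m}$.

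Given $\G_t$, the $t$th triple is a uniform element of the multiset of the first $t$. On $\mathcal E$ we have $S_{I\cap[t]}\in\cS_r$, so Lemma~\ref{lem:loo} gives $\E[\ind_{\mathcal E}\ell_t\mid\G_t]\le M_r/t\le M_r/m$. Apply the first inequality of \eqref{eq:conc} along this reversed filtration, and the second along the natural filtration. With probability at least $1-2e^{-v}$,
\[
\ind_{\mathcal E}\sum_t\ell_t\le2M_r+v
\qquad\text{and}\qquad
\sum_t\E_{(X,Y,\xi)}\big[\xi(1-q_t(Y\mid X))\big]\le2\sum_t\ell_t+2v.
\]
On $\mathcal E$ the last expression is at most $4(M_r+v)$. The claim follows from \eqref{eq:maj}.
\end{proof}

\begin{proposition}\label{prop:ref}
Let $S\sim P^{2m}$ and $S'\sim P^m$ be independent. Let $\hat r$ be the least $r$ with $S\in\cS_r$, and set
\[
f_0:=\mathsf R_{\hat r}(S,[2m]),\qquad L:=\min\{1,\ 2\er_{S'}(f_0)+2u/m\}.
\]
With probability at least $1-7e^{-u}$, we have $\er(f_0)\le L\le C_0\big(\er(\opt)+(\dds+u)/m\big)$ for a universal constant $C_0$.
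\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:robust} with $\xi\equiv1$ and $v=u+r$, for every $r\ge0$. The failure probabilities sum to at most $4e^{-u}$, and otherwise $\er(f_0)\le8(9\dds+46\hat r+u)/m$. By \eqref{eq:conc}, each of
\[
\hat r\le4m\,\er(\opt)+u,\qquad\er(f_0)\le L,\qquad\er_{S'}(f_0)\le2\er(f_0)+u/m
\]
fails with probability at most $e^{-u}$. For the first, note that $\hat r$ is at most the number of mistakes of $\opt$ on $S$. Combining these bounds proves the claim.
\end{proof}

\subsection{Learning lists at every scale}\label{sec:lists}
In this section and the next, $f_0$ and $L\in(0,1]$ are fixed. We first show how to extract a list from a finite family.

\begin{framed}
\begin{algo}[Multiplicative weights $\mathsf{MW}(S,\F,\eta,K)$]\label{alg:mw}
The input is a sample $S=((x_t,y_t))_{t\in[T]}$, a finite nonempty $\F\subseteq\Y^\X$, and numbers $\eta,K>0$.
\begin{enumerate}[nosep]
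\item Give each $f\in\F$ weight $1$.
\item For $t=1,\dots,T$: let $p_t(x,y)$ be the fraction of the current total weight held by $\{f:f(x)=y\}$. If $y_t\ne f_0(x_t)$ and $p_t(x_t,y_t)<1/K$, multiply the weight of every $f$ with $f(x_t)=y_t$ by $e^\eta$.
\item Return the list $\nu(x):=\{y:\frac1T\sum_tp_t(x,y)\ge\frac1{2K}\}$.
\end{enumerate}
\end{algo}
\end{framed}

\begin{lemma}\label{lem:mw}
The output $\nu$ of Algorithm~\ref{alg:mw} has size at most $2K$, and
\begin{equation}\label{eq:sparse}
P_\X\big(\nu(X)\not\subseteq\{f_0(X)\}\big)\le2K\max_{f\in\F}P_\X\big(f(X)\ne f_0(X)\big).
\end{equation}
Suppose that $\er(f_0)\le L$ and $S\sim P^T$, and that for some $k>0$ we have $\eta\ge\max\{1,(\log|\F|)/k\}$ and $K\ge e^\eta(2TL+k)/k$. Then for each fixed $f^\star\in\F$, with probability at least $1-2e^{-k}$,
\[
P\big(f^\star(X)=Y\notin\nu(X)\cup\{f_0(X)\}\big)\le12k/T.
\]
\end{lemma}
\begin{proof}
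The size bound holds because $\sum_yp_t(x,y)=1$. If $\nu(x)\not\subseteq\{f_0(x)\}$, then $\frac1T\sum_t(1-p_t(x,f_0(x)))\ge1/(2K)$. The $P_\X$-mean of the left side is a convex combination of the numbers $P_\X(f\ne f_0)$, so Markov's inequality gives \eqref{eq:sparse}.

By \eqref{eq:conc}, with probability at least $1-e^{-k}$ the classifier $f_0$ makes at most $2TL+k$ mistakes on $S$. Weights change only in those rounds, and each change multiplies the total weight by at most $1+e^\eta/K$. The final total weight is then at most $|\F|e^k$. Let $\kappa$ be the number of times the weight of $f^\star$ is increased. Then $e^{\eta\kappa}\le|\F|e^k$, so $\kappa\le2k$.

The function $p_t$ is determined by the first $t-1$ examples. By \eqref{eq:conc} again, except with a further probability $e^{-k}$,
\[
\sum_{t=1}^TP\big(f^\star(X)=Y\ne f_0(X),\ p_t(X,Y)<1/K\big)\le2\kappa+2k\le6k.
\]
Finally, if $y\notin\nu(x)$, then $p_t(x,y)<1/K$ for at least $T/2$ values of $t$.
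\end{proof}

The next procedure halves the mass missed by a list. It guesses which examples are missed, searching only among the mistakes of $f_0$. It also trains on a random subsample, which keeps the classifier obtained from the right guess close to $f_0$. Fix the constants $A:=2320$ and $c:=23A$.

\begin{framed}
\begin{algo}[List refinement $\mathsf{Refine}(j,k)$]\label{alg:refine}
The input is a pair of positive integers $j,k$. Put $\alpha=2^{-j}L$ and $b=\lceil k/\alpha\rceil$.
\begin{enumerate}[nosep]
\item Draw $S\sim P^{2Ab}$. Put each index in $I_0$ independently with probability $\theta:=k/(2AbL)\le1$. Let $I_1$ index the mistakes of $f_0$ on $S$, and let
\[
\F':=\{\mathsf R_{3k}(S,I_0\cup I'):\ I'\subseteq I_1,\ |I'|\le17Ak\}.
\]
\item Draw $S'\sim P^{11Ab}$ and let $\F:=\{f\in\F':\er_{S'}(f)\le(2A+1)L\}$. If $\F$ is empty, return the empty list.
\item Draw $S''\sim P^{24b}$ and return $\nu:=\mathsf{MW}(S'',\F,\eta,K)$, where $\eta:=21Aj$ and $K:=97\cdot2^je^\eta$.
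\end{enumerate}
\end{algo}
\end{framed}

\begin{lemma}\label{lem:refine}
The output $\nu$ of Algorithm~\ref{alg:refine} always has size at most $e^{22Aj}$. Suppose that $\er(f_0)\le L$, $\er(\opt)\le L$ and $k\ge\dds$. Let $\mu$ be a fixed list with $f_0(x)\in\mu(x)$ for all $x$ and $\miss(\mu)\le2\alpha$. Then with probability at least $1-9e^{-k}$,
\[
\miss(\mu\cup\nu)\le\alpha\qquad\text{and}\qquad P_\X\big(\nu(X)\not\subseteq\{f_0(X)\}\big)\le e^{22Aj}L.
\]
\end{lemma}
\begin{proof}
We have $2K\le10AK\le e^{22Aj}$, which gives the size bound. We also have $k\le b\alpha\le2k$, and hence $bL\le2^{j+1}k$.

\emph{Step 1.} Let $R=\{(x,y):\opt(x)=y\notin\mu(x)\}$, and let $I^\star$ index the examples of $S$ in $R$. Since $f_0(x)\in\mu(x)$, we have $I^\star\subseteq I_1$. The means of $|I_1|$, of $|I^\star|$, and of the number of mistakes of $\opt$ on $S_{I_0}$ are at most $4A2^jk$, $8Ak$ and $k$, respectively. By \eqref{eq:conc}, with probability at least $1-3e^{-k}$,
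\[
|I_1|\le9A2^jk,\qquad|I^\star|\le17Ak,\qquad S_{I_0\cup I^\star}\in\cS_{3k}.
\]
The last statement uses that $\opt$ is correct on $R$. On this event $f^\star:=\mathsf R_{3k}(S,I_0\cup I^\star)$ belongs to $\F'$, and Lemma~\ref{lem:count} with $\lambda=2^{-j}$ gives
\[
\log|\F'|\le17Akj\log2+9Ak\le21Ajk.
\]
Set $\xi_t=\ind\{t\in I_0\cup I^\star\}$. The triples $(X_t,Y_t,\xi_t)$ are i.i.d., and $M_{3k}+k\le145k$. By Lemma~\ref{lem:robust} with $m=Ab$ and $v=k$, except with a further probability $2e^{-k}$,
\[
\PP\big(\xi=1,\ f^\star(X)\ne Y\big)\le\frac{1160k}{Ab}=\frac{k}{2b}.
\]
Given $(X,Y)$, the mark $\xi$ equals $1$ with probability at least $\theta$, and with probability one on $R$. Therefore
\begin{equation}\label{eq:fstar}
P\big((X,Y)\in R,\ f^\star(X)\ne Y\big)\le\frac\alpha2
\qquad\text{and}\qquad
\er(f^\star)\le\frac{k}{2b\theta}=AL.
\end{equation}

\emph{Step 2.} Condition on a successful Step 1. Since $2j\le2^j$, we have $(\log|\F'|+k)/(11Ab)\le2j\alpha\le L$. By \eqref{eq:conc} and a union bound, with probability at least $1-2e^{-k}$ we have $\er_{S'}(f^\star)\le(2A+1)L$, and $\er(f)\le2\er_{S'}(f)+2L$ for all $f\in\F'$. Then $f^\star\in\F$, and every $f\in\F$ satisfies
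\[
P_\X(f\ne f_0)\le\er(f)+\er(f_0)\le(4A+5)L\le5AL.
\]

\emph{Step 3.} Condition also on a successful Step 2. The second conclusion now follows from \eqref{eq:sparse}. For $T=24b$ we have $2TL+k\le97\cdot2^jk$, so the hypotheses of Lemma~\ref{lem:mw} hold. With probability at least $1-2e^{-k}$,
\[
P\big(f^\star(X)=Y\notin\nu(X)\cup\{f_0(X)\}\big)\le\frac{k}{2b}\le\frac\alpha2.
\]
An example counted by $\miss(\mu\cup\nu)$ lies either in this event or in the first event of \eqref{eq:fstar}. This proves the first conclusion.
\end{proof}

For a list $\mu$, let $B(\mu):=\{x:\mu(x)\ne\{f_0(x)\}\}$.

\begin{theorem}\label{thm:lists}
Let $J\ge1$ and $\mu_0(x):=\{f_0(x)\}$. For $j\in[J]$, using fresh examples, let
\[
\mu_j:=\mu_{j-1}\cup\mathsf{Refine}(j,k_j),\qquad k_j:=\dds+u+J-j.
\]
This uses at most $C_1(\dds+u)2^J/L$ examples for a universal $C_1$, and $\mu_j$ has size at most $e^{cj}$. If $\er(f_0)\le L$ and $\er(\opt)\le L$, then with probability at least $1-9e^{-u}$, for all $j\in[J]$,
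\[
\miss(\mu_j)\le2^{-j}L\qquad\text{and}\qquad P_\X(B(\mu_j))\le e^{cj}L.
\]
\end{theorem}
\begin{proof}
Level $j$ uses at most $2(13A+24)k_j2^j/L$ examples, and
$\sum_jk_j2^j\le2^J\sum_{i\ge0}(\dds+u+i)2^{-i}\le4(\dds+u)2^J$.
Since $\miss(\mu_0)\le\er(f_0)\le L$, we can apply Lemma~\ref{lem:refine} inductively, conditioning each time on the earlier levels. The bounds on the size of $\mu_j$ and on $P_\X(B(\mu_j))$ follow from $1+\sum_{i=1}^je^{22Ai}\le e^{cj}$. The total failure probability is at most $9\sum_je^{-k_j}\le9e^{-u}$, because $\dds\ge1$.
\end{proof}

\subsection{Constructing finite sets of classifiers}\label{sec:covers}
Within a list, complexity is measured by the Natarajan dimension. Given $\mu$ of size at most $e^{cj}$, let $\cS_\mu$ be the set of sequences for which some $h\in\cH$ has $h(x_i)=y_i\in\mu(x_i)$ for all $i$. After renaming the labels in each coordinate, Theorem~\ref{thm:orient}(b) shows that Lemma~\ref{lem:loo} applies to $\cS_\mu$ with $M=30cjd_N$. Call the resulting predictor $q^\mu$.

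For a constant $\Gamma\ge e$, define
\[
N:=d_N+u,\qquad s:=120cjN,\qquad w:=\lceil\log(6\Gamma j^32^je^{cj})\rceil,\qquad\Lambda:=24w^2s.
\]
We have $w\le c'j\log\Gamma$ for a universal $c'$ that does not depend on $\Gamma$. Thus $\Lambda=O(Nj^3\log^2\Gamma)$, and we can fix a universal $\Gamma$ such that
\begin{equation}\label{eq:Gamma}
24\Lambda\le\Gamma Nj^3\qquad\text{for all }j,N\ge1.
\end{equation}
Note also that $N$, $u+j$ and $8ws$ are each at most $\Lambda$.

\begin{framed}
\begin{algo}[Cover inside a list $\mathsf{Cover}(\mu,j)$]\label{alg:cover}
The input is an integer $j\ge1$ and a list $\mu$ of size at most $e^{cj}$ with $f_0(x)\in\mu(x)$ for all $x$. Put $\alpha=2^{-j}L$ and $m'=\lceil\Gamma Nj^3/\alpha\rceil$.
\begin{enumerate}[nosep]
\item Draw $S\sim P^{m'}$ and let $I=\{t:X_t\in B(\mu)\}$. If $|I|>Ne^w$, return $\{f_0\}$.
\item For each tuple $(I_1,\dots,I_{8w})$ of multisets, each consisting of $s$ indices from $I$, form the classifier that equals $\Maj(q^\mu_{S_{I_1}},\dots,q^\mu_{S_{I_{8w}}})$ on $B(\mu)$ and $f_0$ elsewhere.
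\item Return these classifiers together with $f_0$.
\end{enumerate}
\end{algo}
\end{framed}

\begin{theorem}\label{thm:cover}
The output $\F$ of Algorithm~\ref{alg:cover} always satisfies $\log|\F|\le\Gamma Nj^3$. If $P_\X(B(\mu))\le e^{cj}L$, then with probability at least $1-3e^{-u-j}$ some $g\in\F$ has $\miss(g)\le\miss(\mu)+2^{-j}L$.
\end{theorem}
\begin{proof}
When $|I|\le Ne^w$, Lemma~\ref{lem:count} with $\lambda=e^{-w}$ bounds the number of multisets by $\binom{|I|+s}{s}\le e^{ws+N+s}\le e^{3ws}$. There are thus at most $e^\Lambda$ tuples, and the size bound follows from \eqref{eq:Gamma}.

Let $G=\{(x,y):\opt(x)=y\in\mu(x)\}$ and $\ell(g)=P((X,Y)\in G,\ g(X)\ne Y)$. Since $\miss(g)\le\miss(\mu)+\ell(g)$, it suffices to find $g\in\F$ with $\ell(g)\le\alpha$. Every $g\in\F$ is correct on the examples of $G$ with $x\notin B(\mu)$. So if $p:=P_\X(B(\mu))$ is at most $\alpha$, we can take $g=f_0$. Assume from now on that $p>\alpha$.

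We have $24\Lambda\le m'\alpha\le m'p\le2\Gamma Nj^32^je^{cj}$. By \eqref{eq:conc}, with probability at least $1-2e^{-u-j}$,
\begin{equation}\label{eq:I}
|I|\le2m'p+u+j\le Ne^w
\qquad\text{and}\qquad
|I|-8ws\ge\frac{m'p}{2}-2\Lambda\ge\frac{m'p}{4}.
\end{equation}
Condition on such a set $I$. The examples indexed by $I$ are then i.i.d.\ from $P(\cdot\mid X\in B(\mu))$. Let $I_G\subseteq I$ index those that lie in $G$, and let $e(g)$ be the number of mistakes of $g$ on $S_{I_G}$.

We claim that some tuple gives a classifier with $e(g)\le N$. This is clear if $I_G$ is empty. Otherwise, take any distribution on $I_G$ and draw $s+1$ independent indices from it. The corresponding examples form a sequence in $\cS_\mu$. By exchangeability and Lemma~\ref{lem:loo}, the predictor $q^\mu$ trained on the first $s$ of them has expected loss $1-q^\mu(y\mid x)$ at most $30cjd_N/(s+1)\le1/4$ on the last. By the minimax theorem, there is a distribution over multisets of $s$ indices under which the expected loss is at most $1/4$ at every index of $I_G$. Draw $8w$ multisets independently from it. By \eqref{eq:maj} and Hoeffding's inequality, their majority errs at a given index of $I_G$ with probability at most $e^{-2\cdot8w/16}=e^{-w}$. Its expected number of mistakes is at most $|I|e^{-w}\le N$, which proves the claim.

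Now fix any tuple of multisets from $I$, and condition on the examples that it uses. This determines its classifier $g$. At least $|I|-8ws$ examples indexed by $I$ remain. Each of them independently lies in $G$ and is misclassified by $g$ with probability $\ell(g)/p$. By \eqref{eq:conc} and a union bound, with probability at least $1-e^{-u-j}$ all tuples satisfy
\[
(|I|-8ws)\,\ell(g)/p\le2e(g)+2(\Lambda+u+j).
\]
For the tuple in the claim, the right side is at most $6\Lambda$. Hence $\ell(g)\le24\Lambda/m'\le\alpha$ by \eqref{eq:I}.
\end{proof}

Since $j^3\le4\cdot2^j$, running Algorithm~\ref{alg:cover} for $j=1,\dots,J$ uses at most $C_2N4^J/L$ examples, for a universal constant $C_2$.

\subsection{Learning a classifier from the covers}\label{sec:chain}
This stage applies to arbitrary finite nonempty families $\F_0=\{f_0\},\F_1,\dots,\F_J$. Let $\Delta(f,g)$ be the probability that exactly one of $f$ and $g$ errs on $(X,Y)\sim P$, and let $\Delta_S(f,g)$ be its empirical version. Note that $\Delta$ satisfies the triangle inequality. A \emph{chain} is a sequence $(g_0,\dots,g_j)$ with $0\le j\le J$ and $g_i\in\F_i$.

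\begin{framed}
\begin{algo}[Penalized chain selection $\mathsf{Select}(S,\F_0,\dots,\F_J)$]\label{alg:select}
The input is $S\in\Z^m$ and the families above. For $i\in[J]$ put
\[
a_i:=\frac{\log|\F_{i-1}|+\log|\F_i|+u+i}{m},\qquad\pen_i(f,g):=2\sqrt{a_i\Delta_S(f,g)}+4a_i.
\]
Among chains of all lengths, find one minimizing $\er_S(g_j)+\sum_{i=1}^j\pen_i(g_{i-1},g_i)$, and return its last element.
\end{algo}
\end{framed}

\begin{theorem}\label{thm:chain}
Let $\hat h$ be the output of Algorithm~\ref{alg:select} on $S\sim P^m$. With probability at least $1-4e^{-u}$, both of the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $\er(\hat h)\le\er(f_0)$.
\item If $\beta>0$ and each $\F_i$, $0\le i\le J$, contains some $g_i$ with $\miss(g_i)\le\beta_i:=2^{-i}\beta$, then
\[
\er(\hat h)-\er(\opt)\le\beta_J+\sum_{i=1}^J\big(15\sqrt{a_i\beta_i}+21a_i\big).
\]
\end{enumerate}
\end{theorem}
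\begin{proof}
Fix $i\in[J]$, $f\in\F_{i-1}$ and $g\in\F_i$, and abbreviate $\Delta=\Delta(f,g)$ and $\Delta_S=\Delta_S(f,g)$. The difference of the losses of $g$ and $f$ lies in $[-1,1]$ and has second moment $\Delta$. Write $\phi(f)=\er(f)-\er_S(f)$. By Bernstein's inequality and \eqref{eq:conc}, with probability at least $1-4e^{-ma_i}$,
\[
|\phi(g)-\phi(f)|\le\sqrt{2a_i\Delta}+\tfrac43a_i,\qquad\Delta\le2\Delta_S+2a_i,\qquad\Delta_S\le2\Delta+a_i.
\]
These inequalities imply
\begin{equation}\label{eq:pen}
|\phi(g)-\phi(f)|\le\pen_i(f,g)\le3\sqrt{a_i\Delta(f,g)}+6a_i.
\end{equation}
By a union bound, \eqref{eq:pen} holds for all $i,f,g$ with probability at least $1-4\sum_{i\ge1}e^{-u-i}\ge1-4e^{-u}$. We work on this event.

Summing \eqref{eq:pen} along a chain shows that its objective value plus $\phi(f_0)$ lies between $\er(g_j)$ and $\er(g_j)+2\sum_{i\le j}\pen_i(g_{i-1},g_i)$. The term $\phi(f_0)$ is the same for all chains. Hence every chain satisfies
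\begin{equation}\label{eq:oracle}
\er(\hat h)\le\er(g_j)+\sum_{i=1}^j\Big(6\sqrt{a_i\Delta(g_{i-1},g_i)}+12a_i\Big).
\end{equation}
The chain $(f_0)$ gives (a).

For (b), let $e_i=\er(g_i)-\er(\opt)$. The probability that $g_i$ is correct while $\opt$ errs is $\miss(g_i)-e_i$. It follows that
\[
e_i\le\beta_i\qquad\text{and}\qquad\Delta(g_i,\opt)=2\,\miss(g_i)-e_i\le2\beta_i-e_i.
\]
Let $j$ be the first index with $e_j\le0$, or $j=J$ if there is none, and put $\gamma=\max\{0,-e_j\}$. In both cases $e_j\le\beta_J-\gamma$. If $j=0$, then (b) follows from (a). Otherwise, since $e_i>0$ for $i<j$, the triangle inequality gives
\[
\Delta(g_{i-1},g_i)\le6\beta_i+\gamma\,\ind\{i=j\}\qquad\text{for }i\in[j].
\]
Applying \eqref{eq:oracle} to $(g_0,\dots,g_j)$, we obtain
\[
\er(\hat h)-\er(\opt)\le\beta_J-\gamma+6\sqrt{a_j\gamma}+\sum_{i=1}^j\big(15\sqrt{a_i\beta_i}+12a_i\big).
\]
It remains to note that $6\sqrt{a_j\gamma}\le\gamma+9a_j$.
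\end{proof}

\subsection{Algorithm and proof of upper bound}\label{sec:final}

\begin{framed}
\begin{algo}[Agnostic multiclass learner]\label{alg:main}
The input is $\delta$ and $n\ge6$ examples. Put $m=\lfloor n/6\rfloor$, $u=\lceil\log(23/\delta)\rceil$, $D=\dds+u$ and $N=d_N+u$. Every step uses fresh examples.
\begin{enumerate}[nosep]
\item Compute $f_0$ and $L$ from $3m$ examples, as in Proposition~\ref{prop:ref}.
\item Let $J$ be the largest positive integer with $C_1D2^J\le mL$ and $C_2N4^J\le mL$, or $J=0$ if there is none.
\item Compute $\mu_1,\dots,\mu_J$ as in Theorem~\ref{thm:lists}.
\item Let $\F_0=\{f_0\}$ and $\F_j=\mathsf{Cover}(\mu_j,j)$ for $j\in[J]$.
\item Return $\hat h=\mathsf{Select}(S,\F_0,\dots,\F_J)$, where $S$ consists of $m$ examples.
\end{enumerate}
\end{algo}
\end{framed}

By the choice of $J$, Steps 3 and 4 use at most $m$ examples each, so $n$ examples suffice.

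\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
For $n<6$, \eqref{eq:main} is trivial once $C\ge6$. Let $n\ge6$, and choose $\opt\in\cH$ with $\er(\opt)\le L^\star+1/n$. Apply Proposition~\ref{prop:ref} and Theorems~\ref{thm:lists}, \ref{thm:cover} and~\ref{thm:chain} in turn, each conditionally on the earlier steps and whenever its hypotheses hold. The total failure probability is at most $(7+9+3+4)e^{-u}\le\delta$. Assume that no failure occurs.

If $\er(\opt)>L$, then Theorem~\ref{thm:chain}(a) gives $\er(\hat h)\le\er(f_0)\le L<L^\star+1/n$, and we are done.

Suppose then that $\er(\opt)\le L$. By Theorems~\ref{thm:lists} and~\ref{thm:cover}, and since $\miss(f_0)\le L$, Theorem~\ref{thm:chain}(b) applies with $\beta=2L$. Moreover $a_i\le4\Gamma Ni^3/m$. We bound its three terms. First, $J+1$ violates one of the two conditions in Step 2, so
\[
\beta_J=2^{1-J}L\le\frac{4C_1D}{m}+4\sqrt{\frac{C_2NL}{m}}.
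\]
Second,
\[
\sum_{i=1}^J\sqrt{a_i\beta_i}\le\sqrt{\frac{8\Gamma NL}{m}}\sum_{i\ge1}i^{3/2}2^{-i/2}=O\left(\sqrt{\frac{NL}{m}}\right).
\]
Third, the sum of the $a_i$ is empty if $J=0$. If $J\ge1$, then $2^J\le\sqrt{mL/(C_2N)}$, and
\[
\sum_{i=1}^Ja_i\le\frac{32\Gamma N2^J}{m}=O\left(\sqrt{\frac{NL}{m}}\right).
\]
Thus $\er(\hat h)-L^\star=O(\sqrt{NL/m}+D/m)$. Proposition~\ref{prop:ref} gives $L=O(L^\star+D/m)$, and $N\le D$. Therefore
\[
\er(\hat h)-L^\star=O\left(\sqrt{\frac{L^\star N}{n}}+\frac Dn\right).
\]
As $d_N\ge1$, we have $N=O(d_N+\log(1/\delta))$ and $D=O(\dds+\log(1/\delta))$. This proves \eqref{eq:main}. The upper bound in \eqref{eq:sc} follows by using $L^\star\le\rho$ and solving for $n$.
\end{proof}

\begin{remark}[Partial classes]
The bound \eqref{eq:main} also holds for partial classes \cite{AHHM22}, where an undefined prediction counts as a mistake and the dimensions refer to fully defined patterns. Indeed, $\opt$ enters the proof only through the event $\{\opt(X)=Y\}$, and $\cH$ only through the sets $\cS_r$ and $\cS_\mu$. The one change is in Appendix~\ref{app:hamming}, where $V|_U$ must be read as the set of restrictions to $U$ that are defined on all of $U$. This extends the sample complexity bound of \cite{Zou26} to many labels and to small $L^\star$.
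\end{remark}

\appendix

\section{The DS dimension of a Hamming neighborhood}\label{app:hamming}
\begin{proof}[Proof of Lemma~\ref{lem:hamming}]
Suppose that the projection of $V^{(r)}$ to some $m$ coordinates contains a pseudo-cube $W$. Replacing $V$ by its projection, we may assume that $V\subseteq\Y^m$ and $W\subseteq V^{(r)}$. For each nonempty $U\subseteq[m]$, fix maps witnessing that $V|_U$ is $d$-orientable. They exist by Theorem~\ref{thm:orient}(a).

Take a permutation $\pi$ of $[m]$ and a set $I\subseteq[m]$ with $|I|\le r$. We guess the coordinates of $w\in W$ one at a time in the order $\pi$, seeing each true value after guessing it. At step $i$, let $U_i=\{\pi(1),\dots,\pi(i)\}$. If $\pi(i)\in I$, guess a default label. Otherwise, guess $w_{\pi(i)}$ from the other coordinates in $U_i\setminus I$, using the maps fixed for $V|_{U_i\setminus I}$. Let $\Xi(\pi,I,w)$ be the number of wrong guesses at the steps $i>m/2$.

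For each $w\in W$, choose $I_w$ with $|I_w|\le r$ such that $w$ agrees with a member of $V$ outside $I_w$. Let $\pi$ be uniformly random. Given $U_i$, the coordinate $\pi(i)$ is uniform in $U_i$, and at most $d$ of its values outside $I_w$ lead to a wrong guess. Hence
\[
\E_\pi\,\Xi(\pi,I_w,w)\le r+\sum_{m/2<i\le m}\frac di\le r+d.
\]
By Jensen's inequality, $\E_\pi2^{-\Xi(\pi,I_w,w)}\ge2^{-(r+d)}$.

Now fix $\pi$ and $I$, and let $w$ be uniform in $W$. Given all other coordinates, $w_{\pi(i)}$ is uniform on at least two labels. So each guess is wrong with probability at least $1/2$ given the earlier coordinates, and $\E_w2^{-\Xi(\pi,I,w)}\le(3/4)^{m/2}$.

Combining the two estimates with Lemma~\ref{lem:count} for $\lambda=1/16$ gives
\[
2^{-(r+d)}\le\sum_{|I|\le r}\E_{\pi,w}2^{-\Xi(\pi,I,w)}\le16^re^{m/16}(3/4)^{m/2}.
\]
Since $\frac12\log\frac43-\frac1{16}>0.08$, we conclude that $m\le(d+5r)(\log2)/0.08\le9d+45r$.
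\end{proof}

\section{Lower bound}\label{app:lb}
The constructions here are standard; see \cite{DL95,DS14,HMZ24,CEH25,LHJG26}. We include them to obtain a statement that holds class by class and includes the confidence terms.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Suppose that a learner succeeds with $n$ examples for the parameters $\eps,\delta,\rho$. We use twice that a $[0,1]$-valued variable with mean at least $1/4$ exceeds $1/8$ with probability at least $1/8>\delta$. Assume first that $d:=\dds\ge2$.

\emph{The terms in $1/\eps$.} Take a pseudo-cube $W\subseteq\cH|_{(x_1,\dots,x_d)}$. Put mass $8\eps/(d-1)$ on each of $x_2,\dots,x_d$ and the rest on $x_1$, and label the points by a uniformly random $w\in W$. If $n\le(d-1)/(16\eps)$, each $x_i$ with $i\ge2$ is absent from the sample with probability at least $1/2$. Given this, it is misclassified with probability at least $1/2$. The misclassified fraction of $x_2,\dots,x_d$ thus has mean at least $1/4$ for some $w$, and the learner fails on that $w$. Hence $n>(d-1)/(16\eps)$.

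The pseudo-cube also provides two hypotheses that agree at one point and differ at another. Put mass $2\eps$ on the second point and the rest on the first. For one of the two targets, the learner fails with probability at least $\frac12(1-2\eps)^n\ge\frac12e^{-4\eps n}$. Hence $n\ge\log(1/(2\delta))/(4\eps)$.

\emph{The terms in $1/\eps^2$.} If $\rho<16\eps$, these are dominated by the previous ones. Otherwise let $\gamma=8\eps/\rho\le1/2$ and $v=\max\{1,d_N-1\}\ge d_N/2$. There are an example $(x_0,y_0)$ and points $x_1,\dots,x_v$, each with a pair of labels, such that all $2^v$ choices of labels are realized by hypotheses with $h(x_0)=y_0$. For $d_N\ge2$, fix one coordinate of a Natarajan cube. For $d_N=1$, use the two hypotheses above.

For a choice $\omega$ of labels, let $P_\omega$ put mass $1-\rho$ on $(x_0,y_0)$ and mass $\rho/v$ on each $x_i$, $i\in[v]$. At $x_i$ the label is $\omega_i$ with probability $(1+\gamma)/2$, and otherwise the other label of the pair. Then $L^\star\le\rho$. The excess risk of any $f$ is at least $8\eps$ times the fraction of $i\in[v]$ with $f(x_i)\ne\omega_i$, so success requires this fraction to be at most $1/8$. If $\omega$ and $\omega'$ differ in $t$ coordinates, then
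\[
\mathrm{KL}(P_\omega^n\,\|\,P_{\omega'}^n)=\frac{nt\rho}{v}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{4nt\rho\gamma^2}{v}=\frac{256nt\eps^2}{\rho v}.
\]
If $n\le\rho v/(512\eps^2)$, Pinsker's inequality bounds the total variation distance for $t=1$ by $1/2$. For uniform $\omega$, each coordinate is then predicted wrongly with probability at least $1/4$, and the learner fails for some $\omega$. Hence $n>\rho v/(512\eps^2)$. For $t=v$, the success events for $\omega$ and $\omega'$ are disjoint. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12e^{-256n\eps^2/\rho}$, that is, $n\ge\rho\log(1/(4\delta))/(256\eps^2)$.

Finally, let $\dds=1$ and $\rho=1$. The example $(x_0,y_0)$ then has no mass and is not needed, so the last construction applies with $v=1$. It gives $n=\Omega((1+\log(1/\delta))/\eps^2)$, which dominates the terms in $1/\eps$.
\end{proof}

\section{Technical lemmas}\label{app:tech}
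\begin{lemma}\label{lem:conc}
Let $\zeta_1,\dots,\zeta_T\in[0,1]$ be adapted to a filtration $(\G_t)_{t=0}^T$. Put $\bar\zeta_t=\E[\zeta_t\mid\G_{t-1}]$, $\Sigma=\sum_t\zeta_t$ and $\bar\Sigma=\sum_t\bar\zeta_t$. For $v>0$, each inequality in \eqref{eq:conc} fails with probability at most $e^{-v}$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So $\E[e^{\zeta_t}\mid\G_{t-1}]\le e^{2\bar\zeta_t}$ and $\E[e^{-\zeta_t}\mid\G_{t-1}]\le e^{-\bar\zeta_t/2}$. Iterating gives $\E e^{\Sigma-2\bar\Sigma}\le1$ and $\E e^{\bar\Sigma/2-\Sigma}\le1$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:count}
For integers $m,s\ge0$ and $\lambda\in(0,1]$, we have $\sum_{i\le s}\binom mi\le\lambda^{-s}e^{\lambda m}$.
\end{lemma}
\begin{proof}
$\lambda^s\sum_{i\le s}\binom mi\le\sum_i\binom mi\lambda^i=(1+\lambda)^m\le e^{\lambda m}$.
\end{proof}

\end{document}
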